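# How Many Independent Opinions?

Claude

*Autonomous unpublished manuscript*

## On the causal limits of the wisdom of crowds

**Abstract**

Real opinions share causes and influence each other. When is a crowd wise all the same? We answer this question in the worst-case sense, for finite causal networks about which two things are known: a lower bound on individual competence on a binary question, and an upper bound on each variable's total effect on each opinion. A convex program turns the effect bounds into an *effective size* of the crowd. If the state of the world has no causes in the network, the error of the best aggregation rule is bounded above and below by exponentials in this size, evaluated at slightly lower and slightly higher competence. This yields the exact competence threshold above which large crowds can be made infallible. If the state has causes, possibly the opinions themselves, the required margin over chance at most doubles. We also give a necessary and sufficient condition for simple majority voting to be infallible in the limit at every competence level, and an exact jury theorem for degrees of belief in networks where the state is uncaused and is a cause of every opinion.

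## 1 Introduction

How many independent opinions does a crowd contain? A thousand voters who follow the same newspaper may be worth no more than one. A thousand who draw on overlapping sources, talk to their neighbors, and are all slightly affected by the mood of the day are presumably worth more than one and less than a thousand. Condorcet's jury theorem, which assumes independence, does not say where in this range they fall.

Dietrich and Spiekermann (2013a) argue that such questions must be approached causally. They place opinions in a causal network, show which networks guarantee which kind of independence, and use independence as a premise of jury theorems. This route has three limits. First, opinions must not cause each other. Second, the state of the world must not be a common effect of opinions or their private causes. Third, all common causes are held fixed, whether they are strong or negligible. The reliability of a large crowd then comes out as the probability that the problem is 'easy', and the causal analysis does not determine this probability. They also leave open how to extend the approach to degrees of belief.

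This paper passes from causes to reliability without an independence premise. We assume only individual competence and upper bounds on causal effects, and ask what reliability these premises guarantee. From the bounds we define an effective size of the crowd (Section 2). The main theorem shows that, for an uncaused state, a suitable weighted majority is about as reliable as that many independent jurors, and that no rule can guarantee much more (Section 3). Here 'about' allows for an arbitrarily small change in competence and for constant factors in the exponent, which depend on that change. This is precise enough to locate the competence threshold for infallibility exactly. Up to a factor of two in the margin over chance, the threshold survives when the state is an effect of other variables. We then give jury theorems for simple majority voting, for networks of which only the arrows are known, and for degrees of belief (Section 4).

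Earlier jury theorems for dependent opinions are mainly of two kinds. Some treat a particular mechanism, such as an opinion leader (Boland 1989), shared evidence or circumstances (Dietrich and List 2004, Dietrich and Spiekermann 2013b), or a process of social influence (Braha and de Aguiar 2026). Among these, Golub and Jackson (2010) show that repeated linear averaging of independent signals is wise exactly when the largest individual influence vanishes. We shall see that vanishing influence does not suffice for general mechanisms. Other theorems impose conditions on the joint distribution of the opinions, such as small average covariance (Ladha 1992, Peleg and Zamir 2012, Pivato 2017). Our question is which causal facts make such behavior unavoidable. For non-binary judgments, the recent theorem of Dietrich and List (2026) assumes conditional independence. At the other extreme, de Oliveira, Ishii and Lin (2026) show that if nothing is known about dependence, then with two states and two actions one cannot beat the best single source. In our terms the effective size is then one.

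The closest mathematical work concerns sums of functions of overlapping sets of independent variables. Finner's (1992) inequality and the tail bound of Gavinsky *et al.* (2015) apply to such sums, and Wang, Guo and Ramon (2017) derive optimized weights from a linear program (see also Pelekis, Ramon and Wang 2017). For an uncaused state, these results supply the upper bounds on error when only the arrows are known. They treat all dependencies as equally strong, and so say nothing once a single weak cause touches everyone. McDiarmid's (1989) inequality does take strength into account, but can fail to give anything when there are many strong local causes. Our main theorem combines the two kinds of bound and shows that the combination is optimal, in the sense above, for every array of effect bounds and against every rule.

## 2 Two premises and the effective size of a crowd

Individuals $i=1,\dots,n$ hold opinions $\mathbf o_1,\dots,\mathbf o_n$ about a state $\mathbf x$. Until the last part of Section 4, these variables take the values $+1$ and $-1$, and $\mathbf o_i$ is correct if $\mathbf o_i=\mathbf x$.

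A *causal network* is a directed acyclic graph on these and finitely many further variables. A *model* consists of a network, a finite range for each variable, and a *mechanism* for each variable, which gives its probabilities as a function of its direct causes. The joint probability $\Pr$ is the product of the mechanisms (Pearl 2000). Each state has positive probability. The state is *uncaused* if no arrow points to it. Opinions may cause each other.

The first premise is the familiar one, with a *margin* $\varepsilon\in(0,\frac12]$ over chance.

**Competence ($\varepsilon$).** For every individual $i$ and state $\theta$, $\Pr(\mathbf o_i=\theta\mid \mathbf x=\theta)\ge\frac12+\varepsilon$.

This premise averages over all circumstances. It allows everyone to be misled in some of them.

The second premise concerns the strength of causes. Let $P^\theta$ be the distribution of the other variables when the state is set to $\theta$ by intervention, that is, the product of their mechanisms with $\mathbf x=\theta$ inserted. For an uncaused state, $P^\theta$ is simply $\Pr(\cdot\mid\mathbf x=\theta)$. List the variables other than the state, including the opinions, as $\mathbf z_1,\dots,\mathbf z_m$, with causes before effects. The *effect* of $\mathbf z_t$ on $\mathbf o_i$ is the largest value of

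$$P^\theta(\mathbf o_i=1\mid z_1,\dots,z_{t-1},z_t)-P^\theta(\mathbf o_i=1\mid z_1,\dots,z_{t-1},z_t')$$

over both states and all conditions of positive probability. It is the largest difference that $\mathbf z_t$ can make to the probability of the opinion, counting all causal paths that bypass the state.

A *profile* is a matrix $r=(r_{iv})$ with entries in $[0,1]$, one row for each individual and finitely many columns $v$. We require that each individual $i$ has a *personal column*, with 1 in row $i$ and 0 elsewhere. This leaves room for idiosyncratic variation in her opinion.

**Bounded Effects ($r$).** For some listing as above, the variables other than the state can be assigned to distinct columns of $r$ in such a way that the variable assigned to $v$ has effect at most $r_{iv}$ on $\mathbf o_i$, for all $i$.

Every model satisfies Bounded Effects for some profile. The profile thus records what we know about a crowd, without excluding any type of interaction in advance.

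We now define the central quantity.

**Effective size.** The effective size $\nu(\varepsilon)$ of a profile $r$ at margin $\varepsilon$ is the minimum of $\sum_v d_v$ over all numbers $d_v\in[0,\varepsilon^{-2}]$ such that

$$c_i(d):=\sum_v\min\{d_v,\;r_{iv}\sqrt{d_v}\}\;\ge\;1\qquad\text{for every individual } i.$$

Each $c_i$ is concave, so this is a convex program. We have $\nu(\varepsilon)\ge1$ because $c_i(d)\le\sum_v d_v$, and $\nu(\varepsilon)\le n$ because of the personal columns. Also, $\nu(\varepsilon)$ is non-decreasing in $\varepsilon$.

Informally, $\nu$ is the smallest total amount of evidence that could account for everyone's competence. Think of $d_v$ as the information about the state carried by cause $v$, where one unit is what a single person needs in order to be competent. An individual can extract no more than $d_v$ from this cause. If she responds to it only weakly, she extracts less, namely her responsiveness $r_{iv}$ times the strength $\sqrt{d_v}$ of the signal. The cap $\varepsilon^{-2}$ expresses that a cause can do no more than reveal the state. If a little evidence, reused many times, could make everyone competent, then the agreement of the crowd proves little.

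Three examples illustrate the definition.

*No common causes.* If there are only personal columns, then $\nu=n$.

*The weather.* Add one column whose entries all equal $a\in(0,\frac12)$. If $\varepsilon\le a$, this column alone meets every constraint and $\nu(\varepsilon)\le a^{-2}$, however large the crowd. If $\varepsilon>a$, it contributes at most $a/\varepsilon$ to each constraint, so that $\nu(\varepsilon)\ge n(1-a/\varepsilon)$.

*A long discussion.* Suppose that before forming their opinions, all individuals make one statement in each of $T\ge2$ rounds, and each statement has effect at most $1/n$ on each final opinion. This gives $nT$ columns with entries $1/n$, besides the personal ones. Then

$$\nu=\max\{1,\,n/T\}.$$

Indeed, spreading this total evenly over the $nT$ columns meets every constraint. Conversely, if these columns contribute $\lambda\le1$ to each constraint, the Cauchy–Schwarz inequality shows that the total cost is at least $\max\{\lambda,\lambda^2n/T\}+n(1-\lambda)$, which is least at $\lambda=1$. After $n$ rounds the effective size is therefore one, although no statement has an appreciable effect on anybody.

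## 3 The reliability of a crowd: a general theorem

A *rule* selects $+1$ or $-1$ as a possibly randomized function of the $n$ opinions. It *errs* if it does not select the state. A *weighted majority rule* gives the individuals non-negative weights with sum one and selects the side holding more than half the weight, with ties broken in any way. A rule may depend on the profile and the margin, but not on the unknown model.

For $n$ independent jurors with a small margin $\varepsilon$, the error of the majority decays exponentially in $\varepsilon^2n$. The following theorem says that in general the effective size takes the place of $n$.

**Theorem 1.** Fix a profile $r$, a margin $\varepsilon\in(0,\frac12]$ and a tolerance $\delta\in(0,\frac12]$. Consider the models satisfying Bounded Effects ($r$) and Competence ($\varepsilon$).

(a) There is a weighted majority rule which, in all such models with an uncaused state, errs with probability at most
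$$\exp\!\Big(-\tfrac{\delta}{2}\,\varepsilon^2\,\nu\big((1-\delta)\varepsilon\big)\Big).$$

(b) If $(1+\delta)\varepsilon\le\frac12$, there is such a model, with an uncaused state and equiprobable states, in which every rule errs with probability at least
$$\tfrac14\exp\!\Big(-(9/\delta)^6\,\varepsilon^2\,\nu\big((1+\delta)\varepsilon\big)\Big).$$

(c) There is a weighted majority rule which, in all such models, whatever the causes of the state, errs with probability at most
$$2\exp\!\Big(-\tfrac{\delta}{8}\,\varepsilon^2\,\nu\big((1-\delta)\varepsilon/2\big)\Big).$$

The constants are not optimized. They depend on the tolerance alone, and not on the number of individuals, the number of causes or the depth of the network. The weights come from the dual of the program defining $\nu$.

In the model constructed for part (b), no opinion causes another. Up to the slack between (a) and (b), then, imitation and deliberation are no more dangerous than direct common causes with the same total effects. Part (c) includes the cases for which Dietrich and Spiekermann show that Problem-Conditional Independence can fail, such as predictions that help to bring about a bank run. It needs no assumption on the prior probability of the state.

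Since the tolerance is arbitrary, Theorem 1 determines an exact threshold. Consider a sequence of profiles, one for each crowd size $n$, with effective sizes $\nu_n$. Define the *critical margin*

$$\varepsilon^*=\inf\{\varepsilon\in(0,\tfrac12]:\ \nu_n(\varepsilon)\to\infty\},$$

with $\varepsilon^*=\frac12$ if this set is empty. Call a sequence of rules *infallible at margin* $\varepsilon$ if its worst error probability, over the models satisfying the two premises, converges to zero.

**Corollary.** Consider any sequence of profiles and any margin $\varepsilon\in(0,\frac12]$.

- Among models with an uncaused state, some sequence of weighted majority rules is infallible if $\varepsilon>\varepsilon^*$, and no sequence of rules is infallible if $\varepsilon<\varepsilon^*$.
- Among all models, some sequence of weighted majority rules is infallible if $\varepsilon>2\varepsilon^*$, and no sequence of rules is infallible if $\varepsilon<\varepsilon^*$.

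In either class, infallibility is attainable at every margin if and only if $\nu_n(\varepsilon)\to\infty$ for every margin.

In the weather example, $\varepsilon^*=a$. A common cause that touches everyone is thus compatible with infallibility, provided individual competence exceeds chance by more than the effect of that cause. In the discussion example, $\varepsilon^*=0$ if $T/n\to0$, and $\varepsilon^*=\frac12$ otherwise. Many imperceptible causes can thus do what one moderate cause cannot: they can defeat every rule at every level of competence short of perfection.

## 4 Application to jury theorems

The weights in Theorem 1 require knowledge of the profile, and they may conflict with political equality. We therefore ask first when simple majority voting suffices.

For $\alpha\in(0,1)$, let $r_v[\alpha]$ be the $\lceil\alpha n\rceil$-th largest entry of column $v$. This is the largest effect that cause $v$ is permitted to have on each member of some group containing a share $\alpha$ of the crowd.

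**Diffuse Influence.** For every $\alpha\in(0,1)$, $\sum_v r_v[\alpha]^2\to0$ as $n\to\infty$.

This condition lets every cause be arbitrarily strong on a vanishing share of the crowd. It only requires that the effects felt more widely have a vanishing sum of squares.

**Theorem 2.** For any sequence of profiles, simple majority voting is infallible at every margin if and only if Diffuse Influence holds. This is true both among models with an uncaused state and among all models.

In Golub and Jackson's (2010) averaging model the influences sum to one, so their squares have a vanishing sum exactly when the largest of them vanishes. In general causal networks there is no such normalization, and the two conditions come apart.

We next suppose that the network $G$ is known, but nothing is known about the strength of its arrows. A variable other than the state *reaches* individual $i$ if it is $\mathbf o_i$ or has a directed path to $\mathbf o_i$ that avoids the state. The *cover number* of the network is

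$$\rho=\min\Big\{\sum_v d_v:\ d_v\ge0,\ \sum_{v\text{ reaches }i}d_v\ge1\text{ for all }i\Big\},$$

where $v$ ranges over the variables other than the state. This is a fractional covering number in the usual combinatorial sense. By linear programming duality, $\rho$ is also the largest total of non-negative individual weights $w_i$ such that no variable reaches individuals of total weight above one. We call maximizing weights *dual weights*.

The next theorem bounds the error within the given network, whatever its shape. It assumes that the network permits competence at all, which is not automatic: an opinion with no causal connection to the state cannot be competent.

**Theorem 3.** Let $G$ be any network that has a model with equiprobable states satisfying Competence ($\varepsilon_1$), and let $0<\varepsilon<\varepsilon_1$. Let $e$ be the infimum over rules of the worst error probability among models on $G$ satisfying Competence ($\varepsilon$). Then

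$$(\varepsilon_1-\varepsilon)(1-2\varepsilon)^{\rho}\;\le\; e\;\le\;2\exp(-\varepsilon^2\rho/16).$$

For a sequence of such networks, with $\varepsilon$ and $\varepsilon_1$ fixed, infallibility is therefore attainable if and only if $\rho\to\infty$. For an uncaused state, the upper bound follows with better constants from Wang, Guo and Ramon (2017). The theorem adds the other positions of the state and the converse.

The cover number can be large even if the network guarantees independence for no two opinions. Let the individuals be the $n=k^2+k+1$ points of a projective plane of order $k$. Let each of its $n$ lines be a source of evidence, caused by the state and affecting the $k+1$ individuals on that line. Any two individuals share a source. Yet $\rho=n/(k+1)>k$, as one sees by giving weight $1/(k+1)$ to all sources and, dually, to all individuals. If instead a single source affects everyone, any two individuals again share a source, but $\rho=1$.

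We finally turn to degrees of belief, where the answer is exact for finite crowds. Let the state range over any finite set with at least two elements, and let each opinion be a probability function on this set. The *score* of an individual or collective opinion $\mathbf o$ is

$$\max_{\theta\ne y}\ E\Big[\sqrt{\mathbf o(y)/\mathbf o(\theta)}\ \Big|\ \mathbf x=\theta\Big],$$

where the ratio counts as infinite if $\mathbf o(\theta)=0$. This is the expected square root of the odds against the truth, for the least favorable pair of states. Someone who always knows the truth scores 0, and someone who always regards all states as equally likely scores 1. For a Bayesian with a uniform prior over two states, the score is the Bhattacharyya coefficient of her evidence.

**Graded Competence ($\beta$).** Every individual opinion has score at most $\beta$, where $0<\beta<1$.

A *pooling rule* maps the opinions to a collective probability function. *Geometric pooling* with weights $w_i$ makes the collective probability of $y$ proportional to $\prod_i\mathbf o_i(y)^{w_i}$. Here $0^0=1$, and the output is arbitrary if all the products vanish.

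**Theorem 4.** Let $G$ be any network in which the state is uncaused and is a cause of every opinion. Consider the models on $G$ satisfying Graded Competence ($\beta$).

(a) The lowest collective score that a pooling rule can guarantee is exactly $\beta^{\rho}$. Geometric pooling with dual weights guarantees it.

(b) If there are two states, the lowest error probability that a possibly randomized rule for selecting a state can guarantee is exactly $\frac12\beta^{\rho}$.

If the state is the only cause of each opinion, then $\rho=n$ and the two guarantees are $\beta^n$ and $\frac12\beta^n$. In this sense the crowd is worth exactly $\rho$ independent individuals, although $\rho$ need not be an integer. The guarantees do not require individuals to be Bayesian, and they do not improve if they are.

## 5 Conclusion

Independence is sufficient for a competent crowd to be wise, but far from necessary. What can be guaranteed depends on how little evidence would suffice, given the causal facts, to make everyone competent. Table 1 summarizes the results.

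Table 1: What causal knowledge guarantees.

| What is known | Position of the state | Guarantee |
|---|---|---|
| effect bounds | uncaused | best rule infallible above $\varepsilon^*$, not below |
| effect bounds | any | best rule infallible above $2\varepsilon^*$, not below $\varepsilon^*$ |
| effect bounds | any | simple majority infallible at every margin iff Diffuse Influence |
| arrows only | any that permits a fixed higher margin with equiprobable states | best rule infallible iff $\rho\to\infty$ |
| arrows only (degrees of belief) | uncaused cause of all opinions | best collective score exactly $\beta^\rho$ |

These are worst-case results. A crowd with a small effective size may in fact be wise, but an argument to that effect needs more than competence and bounds on effects.

Three questions remain open. We have not determined what happens at the critical margin itself. We have not located the threshold between $\varepsilon^*$ and $2\varepsilon^*$ when the state has causes. And our lower bounds fix either the effect bounds or the arrows; someone who knows both may be able to guarantee more.

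## A Appendix: Proofs

We first prove two lemmas, then Theorem 1 and its corollary, and then the three applications. The upper bounds use Marton's (1986) method of splitting relative entropy over the variables, which Gavinsky *et al.* (2015) also use in a related form. The lower bound in Theorem 1 uses Le Cam's two-point method (see Tsybakov 2009, ch. 2). Its separation of weak and strong causes resembles the separation of small and large coefficients in Montgomery-Smith (1990).

For distributions $Q$ and $P$ on a finite set, $D(Q\|P)=E_Q\log(Q/P)$ is the relative entropy, with natural logarithms. We use three standard facts (Boucheron, Lugosi and Massart 2013, chs. 2 and 4):

- the variational inequality: $E_Qg\le D(Q\|P)+\log E_Pe^g$;
- Pinsker's inequality: the total variation distance between $Q$ and $P$ is at most $\sqrt{D(Q\|P)/2}$;
- Hoeffding's lemma: $\log Ee^{\gamma Y}\le\gamma EY+\gamma^2/8$ if $0\le Y\le1$.

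Let $P$ and $Q$ be distributions of $(\mathbf z_1,\dots,\mathbf z_m)$ with $D(Q\|P)<\infty$. Let $D_t$ be the relative entropy between their conditional distributions of $\mathbf z_t$ given $\mathbf z_1,\dots,\mathbf z_{t-1}$, averaged under $Q$. By the chain rule, $\sum_tD_t=D(Q\|P)$. Only values of positive $P$-probability are considered below.

**Lemma 1.** Let $f$ be a positive function of $\mathbf z_1,\dots,\mathbf z_m$, and let $M_t=E_P[f\mid\mathbf z_1,\dots,\mathbf z_t]$. Suppose that changing the value of $\mathbf z_t$, with the earlier values fixed, changes $\log M_t$ by at most $\ell_t$. Then

$$E_Q\log f-\log E_Pf\le\sum_t\min\big\{D_t,\ \ell_t,\ \ell_t\sqrt{D_t/2}\big\}.$$

*Proof.* Fix the values before $\mathbf z_t$. Let $P'$ and $Q'$ be the resulting conditional distributions of $\mathbf z_t$, and let $g=\log(M_t/M_{t-1})$. Since $E_{P'}e^g=1$, the variational inequality gives $E_{Q'}g\le D(Q'\|P')$.

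Also $E_{P'}g\le0$ by Jensen's inequality, and $g$ ranges over an interval of length at most $\ell_t$. So Pinsker's inequality gives

$$E_{Q'}g\le E_{Q'}g-E_{P'}g\le\ell_t\min\big\{1,\sqrt{D(Q'\|P')/2}\big\}.$$

The minimum of these bounds is concave in $D(Q'\|P')$. Averaging under $Q$ therefore bounds $E_Q\log(M_t/M_{t-1})$ by the $t$-th term in the lemma. Now sum over $t$, using $M_0=E_Pf$ and $M_m=f$. ∎

The next lemma says that, with the right weights, moving the share of wrong opinions by $\varepsilon$ costs relative entropy proportional to the effective size.

**Lemma 2.** Given a profile $r$ and $\varepsilon,\delta\in(0,\frac12]$, there are weights $w_i\ge0$ with sum one that have the following property. Take any model satisfying Bounded Effects ($r$) and any state $\theta$, and let $S=\sum_iw_i1\{\mathbf o_i\ne\theta\}$. If

$$D(Q\|P^\theta)\le\tfrac\delta2\,\varepsilon^2\,\nu\big((1-\delta)\varepsilon\big),$$

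then $|E_QS-E_{P^\theta}S|<\varepsilon$.

*Proof.* Put $\gamma=\delta\varepsilon$ and $\eta=(1-\delta)\varepsilon$. Then $\gamma\le\eta\le\frac12$, and the hypothesis implies $D(Q\|P^\theta)\le\gamma\eta\,\nu(\eta)$.

1\. We choose the weights. Let $K$ be the set of vectors $d$ with $0\le d_v\le\eta^{-2}$ and $\sum_vd_v\le\nu(\eta)$. Every $d\in K$ has $\min_ic_i(d)\le1$, since otherwise a slightly smaller multiple of $d$ would contradict the minimality of $\nu(\eta)$. The function $\sum_iw_ic_i(d)$ is continuous, linear in $w$ and concave in $d$, and both arguments range over compact convex sets. So minimum and maximum can be interchanged (Sion 1958), and there are weights with

$$\sum_iw_ic_i(d)\le1\qquad\text{for all }d\in K.\tag{1}$$

2\. We bound the change for one individual. Write $P=P^\theta$, and identify each variable $\mathbf z_t$ with its column. Let $Y=1\{\mathbf o_i\ne\theta\}$ and $f=e^{\gamma Y}$. Then

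$$M_t=1+(e^\gamma-1)P(Y=1\mid\mathbf z_1,\dots,\mathbf z_t)\ge1.$$

The logarithm has slope at most one on $[1,\infty)$, and $e^\gamma-1\le\gamma(1+\gamma)$. So Lemma 1 applies with $\ell_t=\gamma(1+\gamma)r_{it}$. Using Hoeffding's lemma and dividing by $\gamma$, we obtain

$$E_QY-E_PY\le\frac\gamma8+(1+\gamma)\sum_t\min\big\{D_t/\gamma,\ r_{it},\ r_{it}\sqrt{D_t/2}\big\}.\tag{2}$$

Define $d_t=\min\{\eta^{-2},D_t/(\gamma\eta)\}$, and put $d_v=0$ on unused columns. This vector lies in $K$ and does not depend on $i$. We claim that the $t$-th minimum in (2) is at most $\eta\min\{d_t,r_{it}\sqrt{d_t}\}$.

*Case 1:* $d_t=D_t/(\gamma\eta)$. Then $D_t/\gamma=\eta d_t$, and $\sqrt{D_t/2}\le\eta\sqrt{d_t}$ because $\gamma\le\eta$.

*Case 2:* $d_t=\eta^{-2}$. Then $r_{it}=\eta r_{it}\sqrt{d_t}$, and $r_{it}\sqrt{d_t}\le d_t$ because $d_t\ge1$.

The claim holds in both cases. Hence $E_QY-E_PY\le\gamma/8+(1+\gamma)\eta\,c_i(d)$.

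3\. We average over individuals. By (1), and since $\eta=\varepsilon-\gamma$,

$$E_QS-E_PS\le\frac\gamma8+(1+\gamma)\eta=\varepsilon-\gamma\Big(\frac78-\eta\Big)<\varepsilon.$$

The same argument with $1-Y$ in place of $Y$ gives $E_PS-E_QS<\varepsilon$. ∎

**Proof of Theorem 1.** We prove parts (a) and (c) first, and then part (b).

*Proof of part (a).* Use the weights of Lemma 2, and let $L$ be the bound on relative entropy stated there. In state $\theta$ the rule can err only if $S\ge\frac12$. Suppose that $P^\theta(S\ge\frac12)\ge e^{-L}$. Then $Q=P^\theta(\cdot\mid S\ge\frac12)$ satisfies $D(Q\|P^\theta)\le L$ and $E_QS\ge\frac12$. Since the state is uncaused, Competence gives $E_{P^\theta}S\le\frac12-\varepsilon$. This contradicts Lemma 2. So the error probability is below $e^{-L}$ in each state.

*Proof of part (c).* Use Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$, so that $L=\frac\delta8\varepsilon^2\nu((1-\delta)\varepsilon/2)$. For any values $z$ of the other variables, $\Pr(\mathbf x=\theta,z)$ equals $P^\theta(z)$ times one further factor, which comes from the mechanism of the state and is at most one.

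Let $\pi=\Pr(\mathbf x=\theta,\ S\ge\frac12)$, and suppose $\pi>0$. Put

$$Q_0=\Pr(\cdot\mid\mathbf x=\theta),\qquad Q_1=\Pr(\cdot\mid\mathbf x=\theta,\ S\ge\tfrac12).$$

By the preceding observation and by Competence,

$$Q_0\le P^\theta/\pi,\qquad Q_1\le P^\theta/\pi,\qquad E_{Q_1}S-E_{Q_0}S\ge\varepsilon.\tag{3}$$

If $\pi\ge e^{-L}$, both distributions have relative entropy at most $L$ from $P^\theta$. By Lemma 2, both means are then less than $\varepsilon/2$ away from $E_{P^\theta}S$, which contradicts (3). So $\pi<e^{-L}$. Summing over the two states proves the claim.

*Proof of part (b).* The idea is to distribute evidence according to an optimal vector $d$, so that everyone is competent although the evidence as a whole is inconclusive.

1\. We construct the model. Let $d$ attain $\nu:=\nu((1+\delta)\varepsilon)$. Put

$$\mu=(1+\delta/2)\varepsilon,\qquad\tau=\delta/12,\qquad\kappa=\delta^2/48.$$

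From $(1+\delta)\varepsilon\le\frac12$ and $\delta\le\frac12$ we get $\mu\le\frac12-\frac{\delta}{4(1+\delta)}\le\frac12-2\tau$. Define

$$s_v=\mu\sqrt{d_v},\qquad b_{iv}=\frac{\min\{\sqrt{d_v},\,r_{iv}\}}{c_i(d)}.$$

Then $s_v\le1$ and $b_{iv}\le r_{iv}\le1$. Moreover $\sum_vb_{iv}\sqrt{d_v}=1$ and $b_{iv}\le\sqrt{d_v}$, so

$$\sum_vb_{iv}s_v=\mu,\qquad\sum_vb_{iv}^2\le1.\tag{4}$$

Let the state be uncaused, with both values equally likely. Each column $v$ carries a signal $\xi_v$, and the signals are independent given the state. A signal that *reveals* equals the state.

- If $s_v\le\kappa$, the column is *weak*. Its signal reveals with probability $s_v/(2\kappa)$ and is otherwise a fair $\pm1$ coin. Put $a_{iv}=2\kappa b_{iv}$.
- If $s_v>\kappa$, the column is *strong*. Its signal reveals with probability $1-\kappa$ and is otherwise 0. Put $a_{iv}=b_{iv}s_v$.

Let $\varphi(u)=\max\{-\frac12,\min\{\frac12,u\}\}$. Given the signals, the opinions are drawn independently, with $\mathbf o_i=1$ having probability $\frac12+\varphi(\sum_va_{iv}\xi_v)$.

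The signal of $i$'s personal column enters only $\mathbf o_i$. We absorb it into the mechanism of $\mathbf o_i$, which thereby has the state as a direct cause, and we assign that column to $\mathbf o_i$. Every other signal is a variable of the network and keeps its column. The opinions are listed last.

2\. We check Bounded Effects. Given the state, changing a weak signal changes $\sum_va_{iv}\xi_v$ by at most $4\kappa b_{iv}\le r_{iv}$. A strong signal can only equal the state or 0, so changing it changes the sum by at most $b_{iv}s_v\le r_{iv}$. The function $\varphi$ has slope at most one, and averaging over the later, independent signals preserves these bounds. Each opinion affects only itself.

3\. We check Competence. By symmetry it suffices to take $\mathbf x=1$. Fix $i$ and write $\sum_va_{iv}\xi_v=A+W$, where $A$ is the contribution of the revealing signals. By (4),

$$(1-\kappa)\mu\le EA\le\mu,\qquad \operatorname{Var}A\le\sum_{v\text{ weak}}2\kappa b_{iv}^2s_v+\sum_{v\text{ strong}}\kappa b_{iv}^2s_v^2\le2\kappa\mu.$$

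Conditional on which signals reveal, $A$ is a non-negative constant, and $W$ is symmetric with variance at most $4\kappa^2$. Under this conditioning $E\varphi(W)=0$, so Chebyshev's inequality gives

$$E\varphi(A+W)=\int_0^A\Pr\big(|u+W|<\tfrac12\big)\,du\ \ge\ \min\{A,\tfrac12-\tau\}\Big(1-\frac{4\kappa^2}{\tau^2}\Big).$$

We now remove the conditioning. We have $\frac12-\tau\ge EA+\tau$, and $\max\{y-\tau,0\}\le y^2/(4\tau)$ for all real $y$. Taking $y=A-EA$ gives

$$E\min\{A,\tfrac12-\tau\}\ge EA-\frac{\operatorname{Var}A}{4\tau}\ge\mu\Big(1-\kappa-\frac{\kappa}{2\tau}\Big).$$

Since $\kappa/\tau=\delta/4$ and $\delta\le\frac12$,

$$E\varphi(A+W)\ge\mu\Big(1-\kappa-\frac\delta8-\frac{\delta^2}4\Big)\ge\Big(1+\frac\delta2\Big)\Big(1-\frac\delta3\Big)\varepsilon\ge\varepsilon.$$

4\. We bound the error. Let $R_+$ and $R_-$ be the distributions of all signals, including the personal ones, in the two states. Their Bhattacharyya coefficient $B=\sum\sqrt{R_+R_-}$ is a product over the columns.

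A weak column contributes $\sqrt{1-h^2}$, where $h=s_v/(2\kappa)\le\frac12$. This is at least $e^{-h^2}\ge e^{-s_v^2/\kappa^3}$. A strong column contributes $\kappa\ge e^{-1/\kappa}\ge e^{-s_v^2/\kappa^3}$. Hence $B\ge\exp(-\mu^2\nu/\kappa^3)$.

The opinions are generated from the signals in the same way in both states. So every rule is a randomized function of the signals, and errs with probability at least $\frac12\sum\min\{R_+,R_-\}$. By the Cauchy–Schwarz inequality,

$$B^2\le\sum\min\{R_+,R_-\}\cdot\sum\max\{R_+,R_-\}\le2\sum\min\{R_+,R_-\}.$$

The error is therefore at least $\frac14\exp(-2\mu^2\nu/\kappa^3)$. Finally,

$$2\mu^2/\kappa^3\le2\cdot(5/4)^2\cdot48^3\,\varepsilon^2/\delta^6\le(9/\delta)^6\varepsilon^2.\qquad∎$$

**Proof of the Corollary.** Each $\nu_n$ is non-decreasing, so $\nu_n(\eta)\to\infty$ for every margin $\eta>\varepsilon^*$. If $\varepsilon>\varepsilon^*$, choose $\delta$ with $(1-\delta)\varepsilon>\varepsilon^*$ and apply part (a). If $\varepsilon>2\varepsilon^*$, apply part (c) in the same way. If $\varepsilon<\varepsilon^*$, choose $\delta$ with $(1+\delta)\varepsilon<\varepsilon^*$. Then $\nu_n((1+\delta)\varepsilon)$ is bounded along a subsequence, and part (b) keeps the worst error of every rule away from zero along it. The last statement follows because its condition says that $\varepsilon^*=0$. ∎

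**Proof of Theorem 2.** It suffices to prove sufficiency among all models and necessity among models with an uncaused state.

1\. Assume Diffuse Influence. Fix $\alpha$, a model satisfying the two premises, and a state $\theta$. Work under $P^\theta$. Let $Y_i=1\{\mathbf o_i\ne\theta\}$ and $S=\frac1n\sum_iY_i$, and put

$$\Delta_{it}=E[Y_i\mid\mathbf z_1,\dots,\mathbf z_t]-E[Y_i\mid\mathbf z_1,\dots,\mathbf z_{t-1}].$$

Then $|\Delta_{it}|\le r_{it}$ and $\sum_tE\Delta_{it}^2=\operatorname{Var}Y_i\le\frac14$. For each $t$, fewer than $\alpha n$ individuals have $r_{it}>r_t[\alpha]$. Apply the Cauchy–Schwarz inequality to these individuals, and the bound $|\Delta_{it}|\le r_t[\alpha]$ to the others. This gives

$$\Big(\frac1n\sum_i\Delta_{it}\Big)^2\le\frac{2\alpha}n\sum_i\Delta_{it}^2+2r_t[\alpha]^2.$$

Martingale differences are orthogonal, so

$$\operatorname{Var}S\le\frac\alpha2+2\sum_vr_v[\alpha]^2.$$

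As $\alpha$ is arbitrary, $\operatorname{Var}S\to0$ uniformly over the models.

Define $\pi$, $Q_0$ and $Q_1$ as in the proof of Theorem 1(c), and suppose $\pi>0$. By (3), for $j=0,1$,

$$(E_{Q_j}S-E_{P^\theta}S)^2\le E_{Q_j}(S-E_{P^\theta}S)^2\le\operatorname{Var}(S)/\pi.$$

The two means differ by at least $\varepsilon$, so $\pi\le4\operatorname{Var}(S)/\varepsilon^2$. Summing over the two states shows that the worst error converges to zero.

2\. Assume that Diffuse Influence fails. Then there are $\alpha\in(0,1)$ and $c\in(0,1]$ such that $\sum_vr_v[\alpha]^2\ge c$ for infinitely many $n$. Take such an $n>1/\alpha$, so that $r_v[\alpha]=0$ on personal columns. Choose $t_v\in[0,r_v[\alpha]]$ with $\sum_vt_v^2=c$.

Let the state be uncaused, with both values equally likely. To each column with $t_v>0$ assign a fair $\pm1$ coin $\xi_v$, independent of the state and of the other coins. Assign the opinions to their personal columns. Let $J_i=\{v:0<t_v\le r_{iv}\}$ and $T_i=\sum_{v\in J_i}t_v\xi_v$. Put $\sigma=\alpha\sqrt{c/32}$ and $\varepsilon=\sigma/8$. Given the state and the coins, let the opinions be independently correct with probabilities

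$$\tfrac12+\varepsilon+\tfrac14\sin T_i.$$

Competence ($\varepsilon$) holds because $T_i$ is symmetric. Coin $v$ has effect at most $t_v/2\le r_{iv}$ on $\mathbf o_i$ if $v\in J_i$, and no effect otherwise. So Bounded Effects holds.

Let $F=\frac1n\sum_i\sin T_i$. For $v\in J_i$,

$$E[\xi_v\sin T_i]=\sin t_v\prod_{u\in J_i\setminus\{v\}}\cos t_u\ge t_v/4,$$

since $\sin t_v\ge t_v/2$ and the product is at least $1-\frac12\sum_ut_u^2\ge\frac12$. For $v\notin J_i$ the expectation is zero. Each coin belongs to at least $\alpha n$ of the sets $J_i$, so $E[\xi_vF]\ge\alpha t_v/4$. The coins are orthonormal, and Bessel's inequality gives $EF^2\ge\alpha^2c/16=2\sigma^2$.

Since $|F|\le1$, it follows that $\Pr(|F|>\sigma)\ge\sigma^2$. By symmetry, $\Pr(F<-\sigma)\ge\sigma^2/2$. Given any coin values with $F<-\sigma$, the opinions are independently correct, with average probability below $\frac12-\varepsilon$. By Chebyshev's inequality the majority is then wrong with probability at least $1-1/(4\varepsilon^2n)$. As $\sigma$ and $\varepsilon$ do not depend on $n$, simple majority voting is not infallible at margin $\varepsilon$. ∎

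The lower bounds in Theorems 3 and 4 share a construction. It adapts to causal networks the use of dual linear programs for showing that entropy bounds are tight (Friedgut and Kahn 1998).

**The relay construction.** Let $d$ attain the cover number $\rho$, and let $\beta\in(0,1)$. Give each variable $v$ other than the state an independent coin which *fires* with probability $1-\beta^{d_v}$. With probability $\beta^\rho$ no coin fires. For each $i$, the probability that no variable reaching $i$ has a firing coin is at most $\beta$.

Call a variable *auxiliary* if it is neither the state nor an opinion. Let every auxiliary variable record, as part of its value, its own coin and the values of its direct causes. The mechanism of an opinion can then read any variable that has a directed path to it with only auxiliary variables in between. Call $\mathbf o_i$ *primary* if no other opinion reaches $i$. Two facts follow.

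(i) A primary opinion $\mathbf o_i$ can read the coins of all variables that reach $i$. If it is an effect of the state, it can also read the state. This is because all variables other than $\mathbf o_i$ that reach $i$ are auxiliary, including the intermediate variables on any directed path from the state to $\mathbf o_i$.

(ii) A non-primary opinion can read some opinion that causes it. To find one, take a directed path from another opinion that avoids the state, and choose the last opinion before its end.

**Proof of Theorem 3.** For the upper bound, form the profile with one column for each variable other than the state, having entry 1 for the individuals it reaches and 0 for the others. Add personal columns. If $\mathbf z_t$ does not reach $i$, then under $P^\theta$ it is independent of $\mathbf o_i$ given the earlier variables, by the Markov condition in the network with the state removed. So every model on $G$ satisfies Bounded Effects for this profile.

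The effective size of this profile is $\rho$ at every margin. Indeed, in both programs any $d_v>1$ can be lowered to 1, and $\min\{d_v,\sqrt{d_v}\}=d_v$ for $d_v\le1$. The added personal columns do not lower the value of the resulting linear program, since their weight can be moved to the columns of the corresponding opinions. Theorem 1(c) with $\delta=\frac12$ now gives the upper bound.

For the lower bound, start from the given model with margin $\varepsilon_1$. Add the relay construction with $\beta=1-2\varepsilon$, and define a new model on $G$ as follows.

- Variables other than the state that are not effects of the state keep their old mechanisms. The auxiliary ones carry their old value alongside their record.
- The mechanism of the state draws a value $\mathbf x_0$ as before and then reverses it, independently, with probability $\lambda=\varepsilon_1-\varepsilon\le\frac12$.
- A primary opinion $\mathbf o_i$ that is an effect of the state equals the state if the coin of some variable reaching $i$ fires. Otherwise it is a fair toss.
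- A non-primary opinion that is an effect of the state copies an opinion, as permitted by (ii).

The states remain equiprobable, and the state is independent of the relay coins. An opinion that is not an effect of the state is correct in each state with probability at least $(1-\lambda)(\frac12+\varepsilon_1)\ge\frac12+\varepsilon$. A primary opinion that is an effect of the state is wrong in each state with probability at most $\beta/2=\frac12-\varepsilon$. The remaining opinions inherit Competence ($\varepsilon$) by induction along the causal order.

With probability $\beta^\rho$ no coin fires. On this event the reversal is independent of $\mathbf x_0$ and the opinions taken together, so every rule errs with conditional probability at least $\min\{\lambda,1-\lambda\}=\lambda$. Hence $e\ge\lambda\beta^\rho$. ∎

**Proof of Theorem 4.**

1\. We bound the score of geometric pooling. This step is Finner's (1992) inequality, which we derive from Lemma 1 in the form needed. Fix states $\theta\ne y$, let $P=P^\theta$, and let $w$ be dual weights. Let $f_i$ be a positive function of $\mathbf o_i$. If $\mathbf z_t$ does not reach $i$, then Lemma 1 applies to $f_i$ with $\ell_t=0$, as in the proof of Theorem 3. So

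$$E_Q\log f_i\le\log E_Pf_i+\sum_{t:\ \mathbf z_t\text{ reaches }i}D_t.$$

Put $Z=E_P\prod_if_i^{w_i}$ and $Q=P\prod_if_i^{w_i}/Z$. No variable reaches individuals of total weight above one, and $\sum_tD_t=D(Q\|P)$. Hence

$$\log Z=\sum_iw_iE_Q\log f_i-D(Q\|P)\le\sum_iw_i\log E_Pf_i.$$

By continuity, $E_P\prod_if_i^{w_i}\le\prod_i(E_Pf_i)^{w_i}$ also holds for non-negative functions.

Take $f_i=\sqrt{\mathbf o_i(y)/\mathbf o_i(\theta)}$. Since the state is uncaused, Graded Competence gives $E_Pf_i\le\beta$, and in particular $\mathbf o_i(\theta)>0$ with $P$-probability one. The geometric pool $\mathbf o$ satisfies $\sqrt{\mathbf o(y)/\mathbf o(\theta)}=\prod_if_i^{w_i}$. Its score is therefore at most $\beta^{\sum_iw_i}=\beta^\rho$.

2\. We turn the pool into a decision when there are two states. Select the less probable state with probability $\frac12\sqrt{\mathbf o_{\min}/\mathbf o_{\max}}$, where $\mathbf o_{\min}$ and $\mathbf o_{\max}$ are the two pooled probabilities, and select the other state otherwise. Let $\theta$ be the true state, $y$ the other state, and $u=\sqrt{\mathbf o(y)/\mathbf o(\theta)}$. If $u\le1$, this rule errs with probability $u/2$. If $u>1$, it errs with probability $1-1/(2u)\le u/2$. By step 1, its error probability is at most $\frac12\beta^\rho$ in each state.

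3\. We show that no rule guarantees more. Let the states be equiprobable, and use the relay construction. A primary opinion $\mathbf o_i$ is certain of the true state if the coin of some variable reaching $i$ fires, and is uniform otherwise. This is possible by (i), since every opinion is an effect of the state. Every other opinion copies an opinion, as permitted by (ii).

The score of an opinion is then the probability that it is uniform, which is at most $\beta$. So Graded Competence holds. Each opinion is moreover the correct posterior given its holder's information, namely either the state or the absence of news.

With probability $\beta^\rho$, independently of the state, no coin fires and all opinions are uniform. The output of any rule is then independent of the state. For any probability function $o$ and any $\theta\ne y$,

$$\sqrt{o(y)/o(\theta)}+\sqrt{o(\theta)/o(y)}\ge2.$$

So every pooling rule has score at least $\beta^\rho$. With two states, every rule for selecting a state errs with conditional probability $\frac12$ on this event, and hence with probability at least $\frac12\beta^\rho$ overall. ∎
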